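\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}

\title{Sharp Haar Bounds on the $p$-Values of Antisymmetric\\ Wavelet Coefficients under Poisson Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poisson counts can be denoised by testing their wavelet coefficients. Zhang, Fadili, Starck and Digel proposed to run the Haar tests on the smoother biorthogonal Haar (Bi-Haar) transform. They bounded the Bi-Haar $p$-value $p_{BH}$ by the Haar $p$-value $p_H$ plus a remainder, which is small only at low intensities. We prove that $p_{BH}<p_H$, with no remainder, at every intensity, scale and integer threshold and in every dimension. This follows from a sharp inequality which covers all antisymmetric filters. If $X$ is symmetric and infinitely divisible, with variance $t$ and jumps bounded by $1$, then $\Pr(X\geq x)\leq\Pr(\chi^2_{(2x)}(t)<t)$ for all real $x>0$, where $\chi^2_{(2x)}(t)$ is a non-central chi-square variable. Equality holds exactly when $x$ is an integer and $X$ has the Skellam law of a Haar coefficient. We deduce Bi-Haar thresholds which are strictly lower than the rounded Haar thresholds and which, for a known background, provably control the false positive rate.
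\end{abstract}

\section{Introduction}
\label{sec:intro}
A photon-counting instrument records independent counts $v_i\sim\cP(\lambda_i)$, $i\in\bZ^q$, and the intensities $\lambda_i$ have to be recovered from them. A common approach keeps a wavelet coefficient of the counts only if it is too large to be explained by a locally constant intensity \cite{Kolaczyk}. To control the false positive rate (FPR) of this rule, one needs the tail of the coefficient under the null hypothesis $H_0$. For the Haar wavelet this tail is a non-central chi-square probability \cite{Skellam,Johnson}. For other wavelets it is much harder to evaluate \cite{Bijaoui}.

Zhang, Fadili, Starck and Digel \cite{ZFSD} proposed to apply the Haar tests to the biorthogonal Haar (Bi-Haar) transform, normalized to have the Haar variance. Let $p_H$ and $p_{BH}$ be the two $p$-values at a common integer threshold, and let $\lambda_j$ be the mean count on the Haar support at scale $j$. Proposition~1 of \cite{ZFSD} states for 1D signals that
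\begin{equation}
\label{eq:old}
p_{BH}\leq p_H+A(\lambda_j)(1-2p_H),\qquad A(\lambda_j)=e^{-2\lambda_j}\sum_{n\geq 9}I_n(2\lambda_j),
\end{equation}
where $I_n$ is the modified Bessel function. Similar bounds are given there for 2D data. The term $A(\lambda_j)$ does not decrease with the threshold, and it tends to $1/2$ as $\lambda_j\to\infty$. The inequality needed for FPR control is $p_{BH}\leq p_H$. It was observed numerically in \cite{ZFSD}, but it does not follow from (\ref{eq:old}).

The general tail inequalities known to us do not give it either. Exponential bounds \cite{Prokhorov,Kruglov}, of the kind used to set biorthogonal wavelet thresholds in \cite{RR}, exceed the Haar tail by an unbounded factor. Bentkus \cite{Bentkus} and Pinelis \cite{PinelisBH} compare sums of bounded variables with log-concave majorants of Poisson and Poisson--Gaussian tails, at the cost of factors $e^2/2$ and $2e^3/9$. For symmetric summands, the difference of two Poisson variables is extremal in moment inequalities \cite{Utev}, but the passage from moments to tails again costs a constant factor. The same law is extremal in Kanter's bound \cite{MR}, which concerns concentration functions. The exact tail bounds of \cite{DJS} fix the number of symmetric summands instead of the variance.

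In this paper we show that, among all symmetric infinitely divisible laws with a given variance and jumps bounded by $1$, the Haar law has the largest tail at every positive integer. At other thresholds the chi-square formula, taken with a real number of degrees of freedom, is still an upper bound. In particular the remainder in (\ref{eq:old}) can be deleted, in every dimension, and the resulting bound can be lowered further. The proof is a maximum principle over L\'evy measures. We borrow the idea of perturbing an extremal L\'evy measure from work on moment inequalities \cite{Utev,PinelisR}. The use of an explicit comparison tail is in the spirit of the inductive proofs in \cite{BGH,BD}. The additional ingredient is a scaling property of the chi-square formula, which forces an extremal law to have jumps of the largest permitted size.

Section~\ref{sec:test} states the general inequality and derives the Bi-Haar bound and the thresholds from it. Section~\ref{sec:res} discusses sharpness and gives examples, and Section~\ref{sec:conc} concludes. The two main proofs are in the appendices.

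\section{Testing antisymmetric wavelet coefficients}
\label{sec:test}

\subsection{The Haar tail at real thresholds}
For $t>0$, put $u(t,x):=e^{-t}I_x(t)$ for real $x$, and
\begin{equation}
\label{eq:H}
H(t,x):=\sum_{n\geq0}u(t,x+n),\qquad x>-1.
\end{equation}
If $N_1,N_2\sim\cP(t/2)$ are independent, then $N_1-N_2$ has the Skellam law \cite{Skellam}, and $\Pr(N_1-N_2\geq k)=H(t,k)$ for integers $k\geq0$. For all real $x>0$,
\begin{equation}
\label{eq:chi}
H(t,x)=\Pr\left(\chi^2_{(2x)}(t)<t\right),
\end{equation}
where $\chi^2_{(f)}(t)$ has $f$ degrees of freedom and non-centrality $t$ (see \cite{Johnson} and Appendix~\ref{app:prelim}). Thus $1-H$ is a generalized Marcum $Q$-function. It follows from (\ref{eq:chi}) that $H(t,x)$ decreases strictly in $x>0$, from $H(t,0)>1/2$ to $0$.

Monotonicity of the Marcum function in each separate parameter is well known \cite{SBZ}. We need a joint monotonicity, which corresponds to a change of the unit of measurement. It is proved in Appendix~\ref{app:scale}.

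\begin{prop}
\label{prop:scale}
For all $t,x>0$, the function $s\mapsto H(s^2t,sx)$ is strictly decreasing on $(0,\infty)$.
\end{prop}

\subsection{A sharp bound on $p$-values under $H_0$}
\label{subsec:main}
Let $\rho$ be a finite nonzero Borel measure on $[0,1]$. We denote by $X_\rho$ a random variable with
\begin{equation}
\label{eq:cf}
\bE\, e^{i\xi X_\rho}=\exp\left(-\int_{[0,1]}\frac{1-\cos a\xi}{a^2}\,\rho(da)\right),
\end{equation}
where the integrand is $\xi^2/2$ at $a=0$. These are all the nondegenerate symmetric infinitely divisible laws with L\'evy measure carried by $[-1,1]$; a Gaussian component is allowed. The variance of $X_\rho$ is the total mass of $\rho$. The measure $\rho=t\delta_1$ gives the Skellam law of variance $t$. Our main result is the following (proof in Appendix~\ref{app:main}).

\begin{thm}
\label{thm:main}
Let $\rho$ have total mass $t>0$. Then for every real $x>0$,
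\begin{equation}
\label{eq:main}
\Pr(X_\rho\geq x)\leq H(t,x).
\end{equation}
Equality holds if and only if $\rho=t\delta_1$ and $x$ is an integer. Inequality (\ref{eq:main}) remains true if the mass of $\rho$ is less than $t$.
\end{thm}

Consider now a coefficient $W=\sum_iw_iv_i$ with finitely many nonzero weights. We say that $W$ is \emph{balanced} if there is an involution $i\mapsto i'$ of the support of $w$ such that $w_{i'}=-w_i$ and $\lambda_{i'}=\lambda_i$. This holds under $H_0$ for any filter which is antisymmetric along at least one axis. In that case $W=\sum_{w_i>0}w_i(v_i-v_{i'})$. If $|w_i|\leq b$ for all $i$, then $W/b$ has the law of $X_\rho$ with $\rho=b^{-2}\sum_i\lambda_iw_i^2\,\delta_{|w_i|/b}$. Theorem~\ref{thm:main} therefore gives
\begin{equation}
\label{eq:filter}
\Pr(W\geq x)\leq H\left(\frac{t}{b^2},\frac xb\right)\qquad\text{for all }x,t>0\text{ with }t\geq\sum_i\lambda_iw_i^2 .
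\end{equation}

\subsection{Bi-Haar $p$-values}
We keep the normalization of \cite{ZFSD}. Apart from a common factor $2^{-c}$, both transforms have the low-pass analysis filter $[1,1]$. The Haar and Bi-Haar high-pass filters are respectively
\[
[-1,1]\qquad\text{and}\qquad r\left[\tfrac18,\tfrac18,-1,1,-\tfrac18,-\tfrac18\right],\quad r=(1+2^{-5})^{-1/2}.
\]
Take $q$D data of constant intensity $\lambda$ and a band at scale $j$ which is high-pass along $m$ of the $q$ axes. Let $d_j^h$ and $d_j^{bh}$ be the Haar and Bi-Haar coefficients, and put $\lambda_j=2^{jq}\lambda$. For an integer $k_0\geq1$, the $p$-values are
\[
p_H=\Pr(2^{cjq}d^h_j\geq k_0)=H(\lambda_j,k_0),\qquad p_{BH}=\Pr(2^{cjq}d^{bh}_j\geq k_0).
\]
The coefficient $2^{cjq}d_j^{bh}$ is balanced. It combines $6^m$ disjoint blocks of mean count $2^{-m}\lambda_j$, of which $\binom ml4^l2^{m-l}$ have a weight of modulus $r^m8^{-l}$ ($0\leq l\leq m$). So its largest weight is $r^m<1$, and its variance is $r^{2m}(1+2^{-5})^m\lambda_j=\lambda_j$. Since the weights have different moduli, (\ref{eq:filter}) is strict. Combining it with Proposition~\ref{prop:scale} for $s=r^{-m}$, we obtain the following improvement of (\ref{eq:old}).

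\begin{cor}
\label{cor:bihaar}
For all $1\leq m\leq q$, all scales $j\geq1$, all $\lambda>0$ and all integers $k_0\geq1$,
\begin{equation}
\label{eq:new}
p_{BH}<H\left(r^{-2m}\lambda_j,\;r^{-m}k_0\right)<p_H .
\end{equation}
\end{cor}

\subsection{Thresholds with a guaranteed FPR}
For $0<\alpha<1$, let $x_\alpha(t)$ be the unique $x>0$ such that $H(t,x)=\alpha/2$. Proposition~\ref{prop:scale} shows that $b\,x_\alpha(t/b^2)<x_\alpha(t)$ for $0<b<1$. Together with (\ref{eq:filter}) and symmetry, this gives the next statement.

\begin{cor}
\label{cor:thr}
A balanced coefficient $W$ with variance at most $t$ and weights bounded in modulus by $b$ satisfies $\Pr\left(|W|\geq b\,x_\alpha(t/b^2)\right)\leq\alpha$. In particular, the Bi-Haar threshold
\[
T_j:=2^{-cjq}\,r^m\,x_\alpha(r^{-2m}\lambda_j)
\]
satisfies $\Pr(|d_j^{bh}|\geq T_j\,|\,H_0)<\alpha$ and $T_j<2^{-cjq}x_\alpha(\lambda_j)$.
\end{cor}

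The rule of \cite{ZFSD} rounds a Haar threshold of level $\alpha$ up to a multiple of $2^{-cjq}$. The result is at least $2^{-cjq}\lceil x_\alpha(\lambda_j)\rceil$, which exceeds $T_j$. Hence that rule does control the FPR, as its authors asserted, and it can always be replaced by the lower threshold $T_j$. A threshold obtained from a normal approximation can be checked with one evaluation of (\ref{eq:chi}).

\section{Sharpness and examples}
\label{sec:res}

\subsection{The two Bi-Haar bounds at high and low intensities}
Let $\lambda_j\to\infty$ with $k_0/\sqrt{\lambda_j}\to z>0$. By the central limit theorem, $p_H$ and $p_{BH}$ tend to the same normal tail. Thus no bound $p_{BH}\leq Cp_H$ with a constant $C<1$ is possible, and (\ref{eq:new}) is asymptotically exact. The right side of (\ref{eq:old}) tends to the trivial value $1/2$. For example, at $\lambda_j=100$ and $k_0=40$, Table~1 of \cite{ZFSD} reports $p_H=4.22\times10^{-5}$ and $p_{BH}=3.52\times10^{-5}$, while a normal approximation gives $A(100)\approx0.27$.

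As $t\to0$ we have $H(t,x)\sim(t/2)^x/\Gamma(x+1)$. So for fixed $k_0$ and $\lambda_j\to0$, the middle term of (\ref{eq:new}) is $o(p_H)$. In contrast, $A(\lambda_j)/p_H\to\infty$ as soon as $k_0\geq10$.

\subsection{Role of the assumptions}
Symmetry cannot be omitted. At constant intensity $\lambda\to0$, the filter $[-\frac12,1,-\frac12]$ gives variance $t=3\lambda/2$ and $\Pr(W\geq1)\sim\lambda$, whereas $H(t,1)\sim3\lambda/4$. Nor does the theorem extend to finite sums of bounded symmetric variables: a single random sign equals $1$ with probability $1/2>H(1,1)$.

The intensity, on the other hand, need not be constant. In a hyperspectral cube, a coefficient which is antisymmetric along a spatial axis is balanced whenever the background is spatially flat, whatever its spectrum. Corollary~\ref{cor:thr} then applies, also when the spatial and spectral scales differ.

\section{Conclusion}
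\label{sec:conc}
For a given variance and weights bounded by $1$, the Haar coefficient is the worst case among balanced Poisson coefficients at every integer threshold. Exact Haar tests are therefore valid for the Bi-Haar transform, and for any antisymmetric wavelet after rescaling, at all intensities and in all dimensions. The guarantee requires the null variance, or a deterministic upper bound on it. We have not analyzed thresholds in which the background is estimated from the same counts.

\appendix

\section{Proof of Proposition~\ref{prop:scale}}
\label{app:scale}
In both appendices $Z$ is a standard normal variable, $\psi=\Gamma'/\Gamma$, and $\Delta F(x)=F(x-1)-2F(x)+F(x+1)$. We omit the argument $t$ of $u$ when it is fixed.

\subsection{Elementary properties of $H$}
\label{app:prelim}
The power series of $I_x$ gives
\[
H(t,x)=\sum_{l\geq0}e^{-t/2}\frac{(t/2)^l}{l!}\;\sum_{n\geq0}e^{-t/2}\frac{(t/2)^{x+l+n}}{\Gamma(x+l+n+1)} .
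\]
This series is smooth in $(t,x)$ and can be differentiated term by term. For $x>0$ the inner sum is the probability that a central chi-square variable with $2x+2l$ degrees of freedom is less than $t$, which proves (\ref{eq:chi}). The Bessel recurrences \cite[\S10.29]{DLMF} read
\begin{equation}
\label{eq:rec}
2\partial_tu=\Delta u,\qquad t\,[u(x-1)-u(x+1)]=2x\,u(x).
\end{equation}
Summing the first one, we get
\begin{equation}
\label{eq:heat}
2\partial_tH(t,x)=u(x-1)-u(x)=\Delta H(t,x),\qquad x>0 .
\end{equation}

\begin{lem}
\label{lem:H}
(i) Let $x\geq1/2$. Let $S\sim\mathrm{Gamma}(x)$ and $\beta\sim\mathrm{Beta}(\frac12,x-\frac12)$ be independent, with $\beta=1$ if $x=1/2$. Then
\begin{equation}
\label{eq:bg}
2H(t,x)=\Pr(S<2t\beta).
\end{equation}
In particular $H(t,x)$ increases to $1/2$ as $t\uparrow\infty$, and $2H(t,\frac12)=\Pr(|Z|<2\sqrt t)$.

(ii) For $1/2<x\leq1$ we have $H(t,x-1)+H(t,x)\geq1$, with equality only if $x=1$.
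\end{lem}

\begin{proof}
(i) Write $\chi^2_{(2x)}(t)=(Z+\sqrt t)^2+2S'$, where $S'\sim\mathrm{Gamma}(x-\frac12)$ is independent of $Z$ ($S'=0$ if $x=1/2$). The variables $S=Z^2/2+S'$ and $\beta=Z^2/(2S)$ have the stated joint law and are independent of the sign of $Z$. The event in (\ref{eq:chi}) is $\{S<-\sqrt t\,Z\}=\{Z<0,\ S<2t\beta\}$.

(ii) The sum equals $2H(t,x)+u(t,x-1)$, which tends to $1$ as $t\to\infty$. By (\ref{eq:rec}) and (\ref{eq:heat}), its derivative in $t$ is
\[
\tfrac12[u(x-2)-u(x)]=\frac{x-1}{t}\,u(x-1).
\]
This is negative for $1/2<x<1$ and zero for $x=1$.
\end{proof}

Proposition~\ref{prop:scale} will follow once we show that
\begin{equation}
\label{eq:V}
V(t,x):=2t\,\partial_tH(t,x)+x\,\partial_xH(t,x)<0\qquad\text{for all }t,x>0 .
\end{equation}

\subsection{The case $x\geq1/2$}
For $\theta>0$, let $K_\theta$ denote convolution on $\bR$ with $e^{-\theta|\cdot|}/(2\theta)$. This operator preserves positivity, commutes with translations, and has Fourier multiplier $(\theta^2+\xi^2)^{-1}$.

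\begin{lem}
\label{lem:K}
Let $x\geq1/2$ and $g(\ell)=\exp(x\ell-e^\ell)$. For $\theta=x,\,x+1,\,x+2,\dots$ we have $K_\theta g>g/(\theta(\theta+1))$ on $\bR$.
\end{lem}

\begin{proof}
Put $y=e^\ell$. If $\theta\geq x+1$, then
\[
g''=\left[(y-x-\tfrac12)^2-x-\tfrac14\right]g>-\theta g,
\]
and so $g=K_\theta(\theta^2g-g'')<(\theta^2+\theta)K_\theta g$.

For $\theta=x$, splitting the convolution integral at $0$ gives $K_xg/g=F(y)/(2x)$, where $F=F_1+F_2$ and
\[
F_1(y)=\int_0^\infty\frac{e^{-ys}}{1+s}\,ds,\qquad F_2(y)=\int_0^1s^{2x-1}e^{y(1-s)}\,ds .
\]
We have $F_1'=F_1-1/y$ and, after an integration by parts, $F_2'=F_2-(2xF_2-1)/y$. Hence $F'=F-2xF_2/y$. Since $F\to\infty$ at $0$ and at $\infty$, it attains its minimum at some $y>0$. At that point $(2x-y)F=2xF_1$. Thus $y<2x$, and it remains to show that
\begin{equation}
\label{eq:goal}
(2x-y)/F_1(y)<x(x+1).
\end{equation}

We use the classical continued-fraction bound $F_1(y)>(y+3)/Q$, where $Q=y^2+4y+2$. To verify it, note that $e^{-y}\left(F_1-(y+3)/Q\right)$ vanishes at infinity and has derivative $-4e^{-y}/(yQ^2)$. Equivalently, $1/F_1<y+1-1/(y+3)$. With $d=x-y$, this gives
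\[
x(x+1)-\frac{2x-y}{F_1(y)}>\frac{x+d}{x+3-d}-d(1-d).
\]
The fraction on the right equals $(2x-y)/(y+3)>0$, so (\ref{eq:goal}) holds if $d\notin(0,1)$. If $0<d<1$, the fraction increases with $x$ and is therefore at least $(1+2d)/(7-2d)>(1+2d)/7$. This exceeds $d(1-d)$, because $7d^2-5d+1>0$.
\end{proof}

By (\ref{eq:bg}), $\ell\mapsto2H(e^\ell,x)$ is the distribution function of $\ln S-\ln(2\beta)$. Its density is
\begin{equation}
\label{eq:mix}
f_x(\ell)=2t\,\partial_tH(t,x)\big|_{t=e^\ell}=\frac{\bE\,g(\ell+\ln2\beta)}{\Gamma(x)} .
\end{equation}
The moments of the gamma and beta laws give its Fourier transform:
\[
\hat f_x(\xi):=\int e^{-i\xi\ell}f_x(\ell)\,d\ell=\bE S^{-i\xi}\;\bE(2\beta)^{i\xi}
=\frac{2^{i\xi}\,\Gamma(\frac12+i\xi)}{\sqrt\pi}\cdot\frac{\Gamma(x-i\xi)}{\Gamma(x+i\xi)} .
\]
In particular $|\hat f_x(\xi)|=(\cosh\pi\xi)^{-1/2}$ for every $x$. The partial fraction expansion of $\psi$ gives
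\[
\partial_x\hat f_x=\left[\psi(x-i\xi)-\psi(x+i\xi)\right]\hat f_x=-2i\xi\,\hat f_x\sum_{n\geq0}\frac1{(x+n)^2+\xi^2}.
\]
For $x'>x\geq1/2$, the inversion formula for distribution functions yields
\[
2H(e^\ell,x')-2H(e^\ell,x)=\frac1{2\pi}\int\frac{\hat f_{x'}(\xi)-\hat f_x(\xi)}{i\xi}\,e^{i\xi\ell}\,d\xi .
\]
Divide by $x'-x$ and let $x'\downarrow x$. The integrand is dominated by a multiple of $(\cosh\pi\xi)^{-1/2}$, so
\[
\partial_xH(e^\ell,x)=-\sum_{n\geq0}(K_{x+n}f_x)(\ell).
\]
By (\ref{eq:mix}), $f_x$ is a positive mixture of translates of $g$, so Lemma~\ref{lem:K} holds with $f_x$ in place of $g$. Therefore
\[
V=f_x-x\sum_{n\geq0}K_{x+n}f_x<f_x\left(1-x\sum_{n\geq0}\frac1{(x+n)(x+n+1)}\right)=0 .
\]

\subsection{The case $0<x<1/2$}
Put $a=x+\frac12$, $h=-\partial_x\ln I_x(t)$ and $w=t\left(1-I_{x+1}(t)/I_x(t)\right)$. We use two known facts, valid for all $t,x>0$. First, $I_x(t)$ decreases in $x$ \cite[\S10.37]{DLMF}, so $h\geq0$. Second, Amos' inequality \cite{Amos} states that
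\[
\frac{I_{x+1}(t)}{I_x(t)}\leq\frac{t}{a+\sqrt{a^2+t^2}} .
\]

By the definition of $w$ and (\ref{eq:rec}), $t[u(x)-u(x+1)]=w\,u(x)$ and $t[u(x-1)-u(x)]=(2x-w)\,u(x)$. Using (\ref{eq:heat}) and $H(t,x)-H(t,x+1)=u(x)$, we find
\begin{equation}
\label{eq:step}
\frac{V(t,x)}x-\frac{V(t,x+1)}{x+1}=u(x)\left[2-w\left(\frac1x+\frac1{x+1}\right)-h\right].
\end{equation}
We already know that $V(t,x+1)<0$, so it suffices to show that the bracket is not positive.

Let $\tau=(\sqrt{a^2+t^2}-t)/a\in(0,1)$, so that $2a/t=4\tau/(1-\tau^2)$. Amos' inequality gives $w\geq a(1-\tau)$. Since $1/2<a<1$,
\[
\frac1x+\frac1{x+1}=\frac{2a}{a^2-1/4}\geq\frac8{3a}.
\]
So the bracket in (\ref{eq:step}) is at most $\frac83\tau-\frac23-h$. If $\tau\leq1/4$, we conclude by $h\geq0$.

Suppose $\tau>1/4$. Differentiate the power series of $I_x$ in $x$, and use that $\psi$ is increasing together with the standard bound $\psi(a+\frac12)\geq\ln a$. This gives
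\[
h\geq\ln\frac2t+\psi(x+1)\geq\ln\frac{2a}t=\ln\frac{4\tau}{1-\tau^2}\geq\ln(4\tau)+\tau^2 .
\]
The function $\ln(4\tau)+\tau^2-\frac83\tau+\frac23$ equals $\frac1{16}$ at $\tau=\frac14$, and its derivative is $\frac1\tau+2\tau-\frac83\geq2\sqrt2-\frac83>0$. Hence $h>\frac83\tau-\frac23$. This proves (\ref{eq:V}) and Proposition~\ref{prop:scale}. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
For $\rho$ of total mass $t>0$ and for $x>-1$, put
\[
G_\rho(x)=\Pr(X_\rho\geq x),\qquad D_\rho(x)=G_\rho(x)-H(t,x).
\]
Let $M$ be the supremum of $D_\rho(x)$ over all $x>0$ and all $\rho$, of any positive mass. Since $D_{\delta_1}(1)=0$, we have $0\leq M\leq1$. We must show that $M=0$. We first treat small thresholds directly. We then show that the supremum is attained, and that it is attained at $x+1$ whenever it is attained at $x$.

\subsection{Small thresholds}
\begin{lem}
\label{lem:small}
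If $\rho$ has mass $t$ and $0<x\leq1/2$, then
\[
2G_\rho(x)<\Pr\left(|Z|<\sqrt t/x\right)\leq2H(t,x).
\]
\end{lem}

\begin{proof}
Put $\sigma=\sqrt t/x$. Proposition~\ref{prop:scale} with $s=1/(2x)\geq1$ gives $H(t,x)\geq H(\sigma^2/4,\frac12)$. By Lemma~\ref{lem:H}(i), this is the second inequality. For the first one, note that $2G_\rho(x)=\Pr(|X_\rho|\geq x)$.

If $\sigma^2\leq1/2$, Chebyshev's inequality and $e^{-z^2/2}\geq1-z^2/2$ give
\[
\Pr(|X_\rho|\geq x)\leq\sigma^2\leq\frac\sigma{\sqrt2}<\frac{11}{12}\sqrt{\frac2\pi}\,\sigma\leq\sqrt{\frac2\pi}\left(\sigma-\frac{\sigma^3}6\right)\leq\Pr(|Z|<\sigma).
\]

If $\sigma^2>1/2$, let $\gamma=3-\sigma^{-2}>1$. For real $y$,
\[
\mathbf 1_{\{|y|<1\}}\geq(1-y^2)e^{-\gamma y^2/2}=\gamma^{-1}\,\bE\left[(\gamma-1+Z^2)\cos(\sqrt\gamma\,yZ)\right].
\]
By (\ref{eq:cf}), $\bE\cos(\xi X_\rho/x)\geq e^{-\sigma^2\xi^2/2}$ for all $\xi$. Taking $y=X_\rho/x$, independent of $Z$, we get
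\[
\Pr(|X_\rho|<x)\geq\gamma^{-1}\,\bE\left[(\gamma-1+Z^2)e^{-\gamma\sigma^2Z^2/2}\right]
=\frac{1+(\gamma-1)\sigma^2}{(1+\gamma\sigma^2)^{3/2}}=\frac2{3\sqrt3\,\sigma}>\frac3{8\sigma}.
\]
It remains to check that $\sigma\Pr(|Z|\geq\sigma)\leq3/8$. The function $\sigma\mapsto\Pr(|Z|<\sigma)$ is concave and exceeds $2/3$ at $\sigma=1$. So for $\sigma\leq1$ we have $\sigma\Pr(|Z|\geq\sigma)\leq\sigma(1-\frac23\sigma)\leq\frac38$. For $\sigma\geq1$ the function $\sigma\Pr(|Z|\geq\sigma)$ is decreasing, by Mills' inequality $\Pr(|Z|\geq\sigma)<\sqrt{2/\pi}\,e^{-\sigma^2/2}/\sigma$.
\end{proof}

\subsection{Extremal pairs}
We call $(\rho,x)$ \emph{extremal} if $x>0$ and $D_\rho(x)=M$.

\begin{lem}
\label{lem:exist}
An extremal pair exists.
\end{lem}

\begin{proof}
If $M=0$, take $(\delta_1,1)$. Suppose $M>0$, and choose $(\rho_n,x_n)$, with masses $t_n$, such that $M/2\leq D_{\rho_n}(x_n)\to M$. By Lemma~\ref{lem:small}, $x_n>1/2$. By Chebyshev's inequality, $t_n/x_n^2\geq M/2$. So $t_n\geq M/8$, and $x_n/\sqrt{t_n}$ is bounded.

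Suppose that $t_n\to\infty$ along a subsequence, on which we may assume $x_n/\sqrt{t_n}\to z$. For $0\leq a\leq1$ we have $|(1-\cos a\xi)/a^2-\xi^2/2|\leq\xi^4/24$. Hence both $X_{\rho_n}/\sqrt{t_n}$ and $X_{t_n\delta_1}/\sqrt{t_n}$ converge in law to $Z$. Since $H$ decreases in $x$,
\[
D_{\rho_n}(x_n)\leq G_{\rho_n}(x_n)-G_{t_n\delta_1}(\lceil x_n\rceil)\to\Pr(Z\geq z)-\Pr(Z\geq z)=0,
\]
which is a contradiction.

Thus $t_n$ and $x_n$ are bounded. Along a subsequence, $x_n\to x\geq1/2$, and $\rho_n$ converges weakly on $[0,1]$ to a measure $\rho$ of mass $t=\lim t_n>0$. By (\ref{eq:cf}), $X_{\rho_n}-x_n$ converges in law to $X_\rho-x$. As $[0,\infty)$ is closed, $\limsup G_{\rho_n}(x_n)\leq G_\rho(x)$. Since $H$ is continuous, $D_\rho(x)\geq M$.
\end{proof}

\begin{lem}
\label{lem:prop}
If $(\rho,x)$ is extremal, then $x>1/2$ and $D_\rho(x-1)=D_\rho(x+1)=M$.
\end{lem}

\begin{proof}
Let $t$ be the mass of $\rho$, and write $G=G_\rho$, $D=D_\rho$. Lemma~\ref{lem:small} and $M\geq0$ give $x>1/2$.

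\emph{Step 1: the point $1$ is in the support of $\rho$.} Otherwise $\rho$ is carried by $[0,1/s]$ for some $s>1$. Then $sX_\rho$ has the law of $X_{\rho'}$ for a measure $\rho'$ on $[0,1]$ of mass $s^2t$. By Proposition~\ref{prop:scale},
\[
D_{\rho'}(sx)=G(x)-H(s^2t,sx)>G(x)-H(t,x)=M,
\]
which is impossible.

\emph{Step 2: $\Delta D(x)\geq0$.} Fix $0<\eta<1$, and let $\rho_\eta$ be the restriction of $\rho$ to $[1-\eta,1]$. Its mass $t_\eta$ is positive by Step~1. Define the finite signed measure
\[
L=\int\frac{\delta_a-2\delta_0+\delta_{-a}}{2a^2}\,\rho_\eta(da).
\]
For $0<\epsilon<1$, the measure $\rho-\epsilon\rho_\eta$ is positive and nonzero. Comparing Fourier transforms, we see that the law of $X_{\rho-\epsilon\rho_\eta}$ is the law of $X_\rho$ convolved with $\sum_{n\geq0}(-\epsilon)^nL^{*n}/n!$. This series converges in total variation. Hence, as $\epsilon\to0$,
\[
G_{\rho-\epsilon\rho_\eta}(x)=G(x)-\frac\epsilon2\int\frac{G(x-a)-2G(x)+G(x+a)}{a^2}\,\rho_\eta(da)+O(\epsilon^2).
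\]
By (\ref{eq:heat}),
\[
H(t-\epsilon t_\eta,x)=H(t,x)-\frac\epsilon2\,t_\eta\,\Delta H(t,x)+O(\epsilon^2).
\]
Since $D_{\rho-\epsilon\rho_\eta}(x)\leq M=D(x)$, the first-order terms give
\[
\Delta H(t,x)\leq\frac1{t_\eta}\int\frac{G(x-a)-2G(x)+G(x+a)}{a^2}\,\rho_\eta(da).
\]
The right side is an average over $a\in[1-\eta,1]$, and $G$ is upper semicontinuous. Letting $\eta\to0$, we obtain $\Delta H(t,x)\leq\Delta G(x)$.

\emph{Step 3: $D(x\pm1)\leq M$.} This holds by the definition of $M$, except for $D(x-1)$ when $1/2<x\leq1$. In that case symmetry gives $G(x-1)=1-\Pr(X_\rho>1-x)$, and so
\begin{equation}
\label{eq:refl}
D(x-1)+D(x)=-\Pr(1-x<X_\rho<x)-\left[H(t,x-1)+H(t,x)-1\right].
\end{equation}
By Lemma~\ref{lem:H}(ii) the right side is not positive. Thus $D(x-1)\leq-M\leq M$.

Step 2 says that $D(x-1)+D(x+1)\geq2M$. By Step 3, both terms equal $M$.
\end{proof}

\subsection{End of the proof}
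\emph{The inequality.} Let $(\rho,x)$ be extremal. By Lemma~\ref{lem:prop} and induction, $M=D_\rho(x+n)\leq G_\rho(x+n)$ for all integers $n\geq0$. Letting $n\to\infty$ gives $M=0$, which is (\ref{eq:main}).

Now let $\rho$ have mass $t'<t$. If $x\geq1/2$, then $G_\rho(x)\leq H(t',x)\leq H(t,x)$ by Lemma~\ref{lem:H}(i). If $x<1/2$, Lemma~\ref{lem:small} gives $2G_\rho(x)<\Pr(|Z|<\sqrt{t'}/x)\leq\Pr(|Z|<\sqrt t/x)\leq2H(t,x)$.

\emph{The case of equality.} Equality holds for $\rho=t\delta_1$ and integer $x$ by (\ref{eq:H}). Conversely, suppose that $D_\rho(x)=0$ with $x>0$, so that $(\rho,x)$ is extremal. Applying Lemma~\ref{lem:prop} repeatedly, we find that $(\rho,x_0)$ is extremal, where $x_0=x-\lceil x\rceil+1\in(0,1]$. One more application gives $x_0>1/2$ and $D_\rho(x_0-1)=0$. So both terms on the right of (\ref{eq:refl}) vanish at $x_0$. By Lemma~\ref{lem:H}(ii), $x_0=1$. Hence $x$ is an integer and $\Pr(0<X_\rho<1)=0$.

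It follows that $\rho(\{0\})=0$, because a Gaussian component would give $X_\rho$ a positive density. Suppose that $\rho$ charges $[\eta,1-\eta]$ for some $0<\eta<1/2$. Write $X_\rho=X'+X''$ with independent terms, where $X'$ corresponds to the restriction of $\rho$ to that interval. The variable $X'$ is compound Poisson. With positive probability it consists of a single positive jump, and then it lies in $[\eta,1-\eta]$. The variable $X''$ is symmetric and infinitely divisible, so it has the law of a difference of two independent identically distributed variables. Hence $\Pr(|X''|<\eta)>0$. This gives $\Pr(0<X_\rho<1)>0$, a contradiction. Therefore $\rho=t\delta_1$. \qed

\end{document}
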